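\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable limit laws and valid standard errors for the P\'olya-Gamma block Gibbs sampler in logistic linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Monte Carlo error of the P\'olya-Gamma block Gibbs sampler for logistic linear mixed models with ordinary, untruncated Gamma priors. For all designs without zero rows, an explicit index $\alpha$ decides whether the central limit theorem holds. When $\alpha<1$, the errors for regression coefficients and fitted probabilities have an explicit $(1+\alpha)$-stable limit, and the coverage of the usual batch means intervals tends to zero whenever this limit is nondegenerate. We then construct a reweighting of the same output that restores the $\sqrt m$ rate, asymptotic normality and valid standard errors, for every response vector and every Gamma prior.
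\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_N$ be binomial responses with covariates $x_i\in\R^p$ and random effect design vectors $z_i\in\R^q$. Split the random effects as $u=(u_1,\dots,u_r)$ with $u_j\in\R^{q_j}$, and split $z_i=(z_{i1},\dots,z_{ir})$ in the same way. With $F(t)=e^t/(1+e^t)$, the logistic linear mixed model is
\begin{equation}\label{model}
Y_i\mid\beta,u\overset{ind}{\sim}\text{Binomial}\big(n_i,F(x_i^T\beta+z_i^Tu)\big),\qquad
u_j\mid\tau_j\overset{ind}{\sim}N(0,\tau_j^{-1}I_{q_j}).
\end{equation}
The conditionally conjugate priors are independent, with
\begin{equation}\label{prior}
\beta\sim N_p(Q^{-1}\mu_0,Q^{-1}),\qquad \tau_j\sim\text{Gamma}(a_j,b_j),
\end{equation}
where $Q$ is positive definite and the shapes $a_j$ and rates $b_j$ are positive. Posterior expectations are estimated by Markov chain Monte Carlo (MCMC) averages. The standard errors reported with these averages presuppose a central limit theorem (CLT); see \citet{FJ}.

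A standard sampler for this model uses the P\'olya-Gamma variables of \citet{PSW}. Without random effects, it is uniformly ergodic under a normal prior \citep{CH,BK}, is geometrically ergodic under a flat prior when the posterior is proper \citep{WRb}, and has polynomial mixing time bounds \citep{LZ}. For the mixed model, \citet{WRa} obtained uniform ergodicity, and hence a CLT, after truncating the priors to $\tau_j\ge\tau_0>0$. They observed that their theorem allows $q\gg N$. They also suggested taking $\tau_0$ near machine precision, so that in effect the untruncated sampler is run. \citet{RR} proved geometric ergodicity without truncation under a flat prior on $\beta$, assuming that the combined design has full column rank and the data are not separated. This excludes $q>N$, and also any random intercept model with an all-success cluster. Neither theorem covers \eqref{prior}.

There are reasons to expect trouble. For separated logistic regression with heavy-tailed priors, \citet{GLM} reported very slow convergence and \citet{GLRY} gave a heuristic explanation. The cone of separating directions is known to govern posterior propriety \citep{NM} and, in regression, posterior tails (arXiv:2612.22195). CLTs for Metropolis algorithms with heavy-tailed targets were studied by \citet{JR}, and stable limits for Markov chain averages of heavy-tailed functions by \citet{JKO}.

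We settle whether the CLT survives the removal of the truncation, and show how to recover it when it does not. We define an index $\alpha$ that can be computed by linear programming, and prove the CLT when $\alpha>1$ for arbitrary designs. Suppose next that no $z_{ij}$ is zero. Then $\alpha\le1$ exactly when some blocks of random effects, with total prior shape at most $1/2$, completely separate the data. In that case the error after $m$ iterations has order $m^{-\alpha/(1+\alpha)}$, or $\sqrt{\log m/m}$ if $\alpha=1$, even for bounded functions such as fitted probabilities. We find the limit law, including its scale. This case includes \emph{every} binary data set with $r=1$, a random effects design of rank $N$ and $a_1\le1/2$. Finally, we give an estimator from the same run that obeys a $\sqrt m$ CLT whatever the value of $\alpha$.

Section~\ref{sec2} describes the sampler. Section~\ref{sec3} contains the three theorems and their proofs, and Section~\ref{sec4} discusses their scope.

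\section{Two-block Gibbs sampler}\label{sec2}

Let $X$ and $Z$ have rows $x_i^T$ and $z_i^T$. Put $M=(X,Z)$, $\eta=(\beta,u)$, $\psi=M\eta$ and $\kappa_i=y_i-n_i/2$. Up to a constant, the likelihood is
\begin{equation}\label{lik}
L(\eta)=\prod_iF(\psi_i)^{y_i}F(-\psi_i)^{n_i-y_i}
=e^{\kappa^T\psi}\prod_i\{2\cosh(\psi_i/2)\}^{-n_i}\le1 .
\end{equation}
Its score is $\nabla\log L=M^Te$, where $e_i=y_i-n_iF(\psi_i)$. We write $P_0,E_0$ for the prior and $\Pi,E$ for the posterior, and set $c_0=E_0L$. If $\pi_0$ is the prior density of $\beta$, the posterior density of $\eta$ is
\begin{equation}\label{post}
\pi(\eta)=\frac{L(\eta)\pi_0(\beta)}{c_0}\prod_{j=1}^r\frac{c_j}{(2b_j+|u_j|^2)^{a_j+q_j/2}},
\qquad c_j=\frac{(2b_j)^{a_j}\Gamma(a_j+q_j/2)}{\pi^{q_j/2}\Gamma(a_j)} .
\end{equation}
The posterior is augmented by conditionally independent variables $\omega_i\mid\eta,\tau\sim\text{PG}(n_i,|\psi_i|)$. Define
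\[
A(\tau)=Q\oplus\tau_1I_{q_1}\oplus\dots\oplus\tau_rI_{q_r},\quad
\Sigma=M^T\text{diag}(\omega)M+A(\tau),\quad \mu=M^T\kappa+(\mu_0,0).
\]
The sampler is that of \citet{WRa} with $\tau_0=0$.

\medskip\noindent\textbf{Algorithm.} From the current value of $\eta$:
\begin{enumerate}
\item Generate independently all $\tau_j\sim\text{Gamma}(a_j+q_j/2,\,b_j+|u_j|^2/2)$ and all $\omega_i\sim\text{PG}(n_i,|\psi_i|)$.
\item Generate the next value of $\eta$ from $N_{p+q}(\Sigma^{-1}\mu,\Sigma^{-1})$.
\end{enumerate}

We need two facts about step 1. The law of $\omega_i$ is the tilt of $\text{PG}(n_i,0)$ by $e^{-\omega_i\psi_i^2/2}$, and its mean is $n_i\tanh(\psi_i/2)/(2\psi_i)$ \citep{PSW}. Differentiating the mean gives
\begin{equation}\label{pg}
\psi_i^2\Var(\omega_i\mid\eta)\le E(\omega_i\mid\eta)\le n_i\min\Big\{\frac14,\frac1{2|\psi_i|}\Big\}\le\frac{n_i}{1+|\psi_i|}.
\end{equation}
Next, put $\sigma_j=\tau_j^{-1/2}$ and $\sigma_*=\max(1,\sigma_1,\dots,\sigma_r)$. Since $a_j+q_j/2>1/2$,
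\begin{equation}\label{sig}
E(\sigma_*\mid\eta)\asymp1+|u| .
\end{equation}
Throughout, $c,C$ and the constants implicit in $\asymp$ are positive and may depend on the data, design and priors.

\section{Limit theorems for the two-block Gibbs sampler}\label{sec3}

The Markov operator of the chain $\{\eta^{(m)}\}$ is $K\varphi=E\{E(\varphi\mid\omega,\tau)\mid\eta\}$. It is self-adjoint on $L^2(\pi)$ with $0\le K\le I$ \citep{LWK}. Its Dirichlet form is
\[
\cE(\varphi)=\ip{\varphi}{(I-K)\varphi}=E\Var(\varphi\mid\omega,\tau).
\]
The transition density $k(\eta'\mid\eta)$ is positive, so the chain is Harris ergodic \citep{Hob}. By Fatou's lemma it is lower semicontinuous. Hence a small enough multiple $s$ of the indicator of the unit ball satisfies
\begin{equation}\label{minor}
k(\eta'\mid\eta)\ge s(\eta)s(\eta')\pi(\eta').
\end{equation}
Define
\[
H\varphi=(I-K)\varphi+\ip{s}{\varphi}s,\qquad \|\varphi\|_H^2=\ip{\varphi}{H\varphi},\qquad \|f\|_*^2=E[(1+|u|)f^2].
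\]
Let $\cG$ be the space of $f\in L^2(\pi)$ for which $|\ip f\varphi|\le C_f\|\varphi\|_H$ for all $\varphi$. By density, such inequalities need only be checked for bounded $\varphi$.

Let $\bar f_m=m^{-1}\sum_{i=1}^mf(\eta^{(i)})$. If the run is cut into $k$ batches of length $l$, the batch means estimator $\hat\varsigma_m^2(f)$ is $l$ times the sample variance of the batch averages. We always take $m=kl$ and $k,l\to\infty$ when using it. All theorems hold for every starting point. It suffices to prove them in stationarity, because a Harris ergodic chain can be coupled to agree with its stationary version after a finite time.

For $J\subseteq\{1,\dots,r\}$, let $a_J=\sum_{j\in J}a_j$ and $q_J=\sum_{j\in J}q_j$. Define the cone
\[
C_J=\{u:\ u_j=0\text{ for }j\notin J,\quad z_i^Tu\ge0\text{ if }y_i>0,\quad z_i^Tu\le0\text{ if }y_i<n_i\},
\]
and put
\begin{equation}\label{alpha}
d_J=q_J-\dim C_J,\qquad \alpha=\min_{J\ne\emptyset}(2a_J+d_J).
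\end{equation}

\subsection{The central limit theorem when $\alpha>1$}

\begin{theorem}\label{t1}
Suppose that $\alpha>1$ and $\|f\|_*<\infty$. Then $\sqrt m(\bar f_m-Ef)\Rightarrow N(0,\varsigma^2)$ for some $\varsigma^2<\infty$, and $\hat\varsigma_m^2(f)\to\varsigma^2$ in probability. The condition on $f$ holds if $|f|\le C(1+|\beta|)^C(1+|u|)^\delta$ with $0\le\delta<(\alpha-1)/2$.
\end{theorem}

The proof rests on a weighted Poincar\'e inequality. The five lemmas below hold for all $\alpha$ and are used again later. For a vector field $v$ on $\R^{p+q}$, with blocks $v_j$ corresponding to $u_j$, define
\[
\cD v=-\frac{\operatorname{div}(\pi v)}{\pi},\qquad
\cI(v)=\sum_i(Mv)_i^2\psi_i^2\Var(\omega_i\mid\eta)+\sum_j(v_j^Tu_j)^2\Var(\tau_j\mid\eta).
\]
By \eqref{pg} and the Gamma conditionals, $\cI(v)\le C|v|^2$.

\begin{lemma}\label{flow}
Let $v$ be locally Lipschitz, with $E[|v|/(1+|\eta|)]$, $E\cI(v)$ and $E(\cD v)^2$ finite. Then
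\[
|\ip{\cD v}{\varphi}|\le\big[\{E\cI(v)\}^{1/2}+\{E(\cD v)^2\}^{1/2}\big]\,\cE(\varphi)^{1/2}.
\]
\end{lemma}

\begin{proof}
For bounded $h(\omega,\tau)$, the function $g=E(h\mid\eta)$ is smooth. Differentiating in the exponential families of step 1 and applying Cauchy--Schwarz gives
\begin{equation}\label{cr}
|v^T\nabla g|^2=\Cov\Big(h,\sum_i(Mv)_i\psi_i\omega_i+\sum_jv_j^Tu_j\tau_j\,\Big|\,\eta\Big)^2\le\cI(v)\Var(h\mid\eta).
\end{equation}
Take $h=E(\varphi\mid\omega,\tau)$. Then $g=K\varphi$ and $E\Var(h\mid\eta)=\ip\varphi{(K-K^2)\varphi}\le\cE(\varphi)$. Integration by parts, with a cutoff at a radius tending to infinity, gives $\ip{\cD v}g=E(v^T\nabla g)$. Finally, $E(\varphi-g)^2=\ip\varphi{(I-K)^2\varphi}\le\cE(\varphi)$.
\end{proof}

\begin{lemma}\label{fixed}
For all $\tau$ and bounded $\varphi$, $\Var(\varphi\mid\tau)\le C\sigma_*E\{\Var(\varphi\mid\omega,\tau)\mid\tau\}$.
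\end{lemma}

\begin{proof}
Condition on $\tau$ throughout. Let $h(\omega)$ be bounded, $g=E(h\mid\eta)$ and $V=\Var(h\mid\eta)$. We show that
\begin{equation}\label{wp}
\Var g\le C\sigma_*EV.
\end{equation}
Since $EV=\Var h-\Var g$, this bounds the squared maximal correlation of $\eta$ and $\omega$ by $C\sigma_*/(1+C\sigma_*)$. That is equivalent to the lemma.

First consider a segment $\eta_0+tv$ with $v^TA(\tau)v=1$. Let $\nu=e^{-U}$ be a probability density on it, proportional to $\pi(\eta_0+tv\mid\tau)$ times the $(p+q-1)$th power of a nonnegative affine function. Put $\lambda_i=|(Mv)_i|\le C\sigma_*$. Then
\[
U''\ge1+\sum_i\lambda_i^2F'(\psi_i).
\]
Set $U'=-\infty$ to the left of the segment and $U'=+\infty$ to its right. Let $\bar\nu(t)$ be the smaller of the two tail probabilities at an interior point $t$. We claim that
\begin{equation}\label{haz}
\bar\nu(t)\le2\nu(t),\qquad \bar\nu(t)\le8x\nu(t)\quad\text{for }x=(1+|\psi_i(t)|)/\lambda_i,\ \lambda_i>0 .
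\end{equation}
By reflection, assume $U'(t)\ge0$. The first bound follows from $U''\ge1$. For the second, $[t-x,t+x]$ contains all points where $|\psi_i|\le1$. Therefore
\[
U'(t+x)-U'(t-x)\ge\lambda_i\{F(1)-F(-1)\}\ge0.4/x.
\]
If $U'(t+x)\ge0.2/x$, the right tail is at most $(x+5x)\nu(t)$. Otherwise $U'<0.2/x$ on $[t-x,t]$ and $U'(t-x)\le-0.2/x$, so the left tail is at most $6e^{0.2}x\nu(t)$. This proves \eqref{haz}.

As $h$ does not involve $\tau$, the $\tau$ terms in \eqref{cr} can be dropped. Then \eqref{pg} and the product of the two bounds in \eqref{haz} give, along the segment,
\[
g'^2\bar\nu^2\le V\bar\nu^2\sum_i\frac{n_i\lambda_i^2}{1+|\psi_i|}\le16V\nu^2\sum_in_i\lambda_i\le C\sigma_*V\nu^2 .
\]
Let $G=(g-b)_+^2$, and suppose that $\nu(g\ge b)<2/3$. Then
\[
\tfrac13\int G\nu\le\tfrac12\iint|G(t)-G(t')|\nu(t)\nu(t')\le\int|G'|\bar\nu
\le C\Big(\sigma_*\int G\nu\int V\nu\Big)^{1/2}.
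\]
Thus $\int G\nu\le C_1\sigma_*\int V\nu$, where $C_1$ does not depend on the segment.

We now use the localization lemma of \citet{LS}. It states that if two integrable lower semicontinuous functions on $\R^d$ have positive integrals, then both have positive integrals on some segment weighted by the $(d-1)$th power of a nonnegative affine function. Let $b$ exceed a median of $g$. If $EG>C_1\sigma_*EV$, apply this lemma to
\[
(G-C_1\sigma_*V)\,\pi(\cdot\mid\tau)\qquad\text{and}\qquad(2/3-1_{\{g\ge b\}})\,\pi(\cdot\mid\tau).
\]
The two functions are never positive at the same point, so the segment is nondegenerate, and we contradict the preceding bound. Letting $b$ decrease to the median, and doing the same for $-g$, proves \eqref{wp}.
\end{proof}

\begin{lemma}\label{marg}
Let $J(x)=\{j:\log\sigma_j>x\}$ and $|\eta|_\tau^2=\eta^TA(\tau)\eta$. Uniformly in $\tau$,
\[
E_0(L\mid\tau)\asymp\exp\Big(-\int_0^\infty d_{J(x)}\,dx\Big),\qquad E(|\eta|_\tau^k\mid\tau)\le C_k\quad(k>0).
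\]
Moreover $E\sigma_*^\delta<\infty$ for $\delta<\alpha$.
\end{lemma}

\begin{proof}
Put $V(u)=\sum_i\{y_i(z_i^Tu)_-+(n_i-y_i)(z_i^Tu)_+\}$. This function is Lipschitz and subadditive, and $|\log L+V|\le C(1+|\beta|)$. Hence $E_0(L\mid\tau)\asymp E_0(e^{-V}\mid\tau)$. Raising to 1 every $\sigma_j<1$ adds independent Gaussian noise of bounded variance, and so changes this expectation by a bounded factor. We may therefore assume $\sigma_1\ge\dots\ge\sigma_r\ge\sigma_{r+1}:=1$.

Let $\mathcal V_k$ be the span of $C_{\{1,\dots,k\}}$, with $\mathcal V_0=\{0\}$ and $\mathcal V_{r+1}=\R^q$. Let $u^{[k]}$ be the projection of $u$ on $\mathcal V_k\cap\mathcal V_{k-1}^\perp$, and let $p_k$ be the dimension of this space. By \citet{Hof}, the distance to the nonempty solution set of a linear system of inequalities is at most a constant times the total violation. Thus
\[
|u^{[k]}|\le\operatorname{dist}(u,C_{\{1,\dots,k-1\}})\le C\Big\{V(u)+\sum_{j\ge k}|u_j|\Big\}\le C\sigma_k\Big\{V(u)+\sum_j|u_j|/\sigma_j\Big\}.
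\]
It follows that
\[
\int e^{-V(u)-\sum_j|u_j|^2/(2\sigma_j^2)}du\le C\int e^{-c\sum_k|u^{[k]}|/\sigma_k}du\le C\prod_k\sigma_k^{p_k}.
\]
For the reverse bound, build a basis of $\R^q$ by successively adding $p_k$ vectors from $C_{\{1,\dots,k\}}$ for $k\le r$, and then $p_{r+1}$ further vectors. Let the coefficients of the $k$th group range over $[0,\sigma_k]$. The resulting parallelepiped has volume $c\prod_k\sigma_k^{p_k}$, and on it $V\le C$ and $|u_j|\le C\sigma_j$. Dividing by $\prod_j\sigma_j^{q_j}$ and summing by parts gives the first assertion.

Consequently $t=(\log\sigma_j)_j$ has posterior density comparable to
\begin{equation}\label{tdens}
\exp\Big\{-\int_0^\infty d_{J(x)}\,dx-\sum_j(2a_jt_j+b_je^{-2t_j})\Big\}.
\end{equation}
The last assertion follows, since $\int_0^\infty(d_{J(x)}+2a_{J(x)})\,dx\ge\alpha\log\sigma_*$.

For the conditional moments, $\psi_ie_i\le n_i$ gives $\eta^T\nabla\log\pi(\eta\mid\tau)\le-|\eta|_\tau^2+C|\eta|_\tau+C$. Integration by parts against the field $|\eta|_\tau^k\eta$ yields
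\[
E(|\eta|_\tau^{k+2}\mid\tau)\le C_kE(|\eta|_\tau^{k+1}+|\eta|_\tau^k\mid\tau),
\]
and H\"older's inequality finishes the proof.
\end{proof}

The next proof treats variation given $\tau$ and variation across $\tau$ separately, in the spirit of comparisons for hybrid Gibbs samplers \citep{QJW}.

\begin{lemma}\label{hardy}
We have $E[\varphi^2/(1+|u|)]\le C\|\varphi\|_H^2$. Hence $|\ip f\varphi|\le C\|f\|_*\|\varphi\|_H$.
\end{lemma}

\begin{proof}
By \eqref{tdens}, the posterior density of $t$ divided by $\sigma_*$ is comparable to $\exp\{-\Phi_1(t)-\sum_jb_je^{-2t_j}\}$. Here $\Phi_1$ is Lipschitz, positively homogeneous of degree one, and at least $\log\sigma_*-2\sum_ja_j(t_j)_-$. Mollifying it gives a smooth $\Phi_2$ with $\Phi_2=\Phi_1+O(1)$ and $t^T\nabla\Phi_2=\Phi_1+O(1)$. So $\Phi=\Phi_2+\sum_jb_je^{-2t_j}$ satisfies $t^T\nabla\Phi\ge c|t|$ outside a ball. This condition implies a Poincar\'e inequality for $e^{-\Phi}$ \citep{BBCG}, and therefore for every comparable density.

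Put $G(t)=E(\varphi\mid\tau)$. Then $\partial_jG=\Cov(\varphi,\tau_j|u_j|^2\mid\tau)$, so $|\nabla G|^2\le C\Var(\varphi\mid\tau)$ by Lemma~\ref{marg}. By the Poincar\'e inequality and Lemma~\ref{fixed}, there is a number $b$ such that
\[
E\frac{(\varphi-b)^2}{\sigma_*}=E\frac{\Var(\varphi\mid\tau)}{\sigma_*}+E\frac{(G-b)^2}{\sigma_*}\le CE\frac{\Var(\varphi\mid\tau)}{\sigma_*}\le C\cE(\varphi).
\]
By Jensen's inequality and \eqref{sig}, we may replace $\sigma_*$ on the left by $1+|u|$. Since $s$ is bounded with compact support, it follows that $|b|\,Es\le|\ip s\varphi|+C\cE(\varphi)^{1/2}$. This proves the first claim, and Cauchy--Schwarz gives the second.
\end{proof}

\begin{lemma}\label{mart}
If $h\in\cG$ and $Eh=0$, then $\sum_{i\le m}h(\eta^{(i)})=\sum_{i\le m}D_i+o_{L^2}(\sqrt m)$, where the $D_i$ are square integrable martingale differences, jointly stationary and ergodic with the summands. Any sequence with such a decomposition satisfies the CLT with variance $ED_1^2$, and its batch means estimator converges to $ED_1^2$ in probability.
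\end{lemma}

\begin{proof}
Subtracting a constant from $\varphi$ to make $\ip s\varphi=0$ gives $|\ip h\varphi|\le C\cE(\varphi)^{1/2}$. For a reversible ergodic chain, this is the condition under which \citet{KV} prove the decomposition. The CLT is then the martingale CLT.

Centering the batch averages at 0 instead of at their mean changes $\hat\varsigma_m^2$ by $O_p(l/m)$. The square root of the uncentered estimator is a seminorm, and by stationarity the $o_{L^2}$ remainder contributes $o_{L^2}(1)$ to it. Likewise, by truncating and recentering the $D_i$, we may assume that they are bounded. For each batch, $l^{-1}\{(\sum D_i)^2-\sum D_i^2\}$ then has bounded variance, and has mean zero given the earlier batches. The average of these terms tends to zero, and the ergodic theorem applies to $m^{-1}\sum_{i\le m}D_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We have $|\beta|\le C|\eta|_\tau$ and $|u|\le\sigma_*|\eta|_\tau$. So Lemma~\ref{marg} gives the last assertion, and in particular $\|1\|_*<\infty$. Thus $f-Ef\in\cG$ by Lemma~\ref{hardy}, and Lemma~\ref{mart} applies.
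\end{proof}

\begin{remark}
For a single random intercept, $\alpha$ equals $2a_1$ plus the number of clusters containing both a success and a failure. One such cluster therefore guarantees the CLT for $\beta$, however many other clusters are separated.
\end{remark}

\subsection{Limit laws when $\alpha\le1$}

From now on we assume that
\begin{equation}\tag{Z}\label{Z}
z_{ij}\ne0\quad\text{for all }i\text{ and }j.
\end{equation}
This holds for crossed and nested random intercepts, and for any block whose design matrix has rank $N$. Under \eqref{Z}, a nonempty $J$ has $d_J=0$ exactly when it \emph{completely separates} the data. This means that every $y_i\in\{0,n_i\}$ and some $u\in C_J$ has $\kappa_iz_i^Tu>0$ for all $i$. Call $J$ \emph{critical} if it attains the minimum in \eqref{alpha}. If $\alpha\le1$, critical sets have $d_J=0$ and $2a_J=\alpha$, and we put
\[
B=\frac1{c_0}\sum_{J\text{ critical}}\int_{C_J}1\{\kappa^TZu>1\}\prod_{j\in J}c_j|u_j|^{-2a_j-q_j}\,du_j .
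\]

\begin{theorem}\label{t2}
Assume \eqref{Z} and $\alpha\le1$. Then $0<B<\infty$. Let $f(\eta)=f_0(\beta)+f_1(\eta)$ with $E_0f_0^2<\infty$ and $\|f_1\|_*<\infty$, and put $f_\infty=E_0f_0$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, then $m^{\alpha/(1+\alpha)}(\bar f_m-Ef)\Rightarrow(f_\infty-Ef)\,\xi$, where $\xi$ is the mean zero, totally right-skewed stable variable with
\[
Ee^{-\lambda\xi}=\exp\Big\{B\,\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}\,\lambda^{1+\alpha}\Big\},\qquad\lambda\ge0 .
\]
\item[(b)] If $\alpha=1$, then $\sqrt{m/\log m}\,(\bar f_m-Ef)\Rightarrow(f_\infty-Ef)\,\xi$ with $\xi\sim N(0,B)$.
\item[(c)] Suppose that $\alpha<1$, $f_\infty\ne Ef$ and $l=o(m^{1/(1+\alpha)})$. For every fixed $z$, the probability that $\bar f_m\pm z\hat\varsigma_m(f)/\sqrt m$ covers $Ef$ tends to zero. In particular, this holds for batch lengths of order $m^{1/3}$ or $m^{1/2}$.
\end{enumerate}
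\end{theorem}

The proof is guided by the statistic
\[
\ell=\mu^T\eta=\kappa^T\psi+\mu_0^T\beta .
\]
In step 2 of the algorithm, its mean equals its variance. Heuristically, when $\ell$ is large it moves like a squared Bessel process with generator $x\partial_x^2-\alpha\partial_x$, whatever the design. We use this picture only to choose a test function and a vector field.

Put $a_*=\min(1,a_1,\dots,a_r)$, so that $E_0\sigma_*^{a_*}<\infty$. Also put $\hat\ell=\sum_in_i|\psi_i|/2$. By \eqref{lik}, $L\le\exp(\kappa^T\psi-\hat\ell)\le1$, and hence
\begin{equation}\label{ellhat}
L\,(1+|\ell-\hat\ell|)^2\le C(1+|\beta|)^2 .
\end{equation}

\begin{lemma}\label{bdry}
Assume \eqref{Z}. The following hold for every value of $\alpha$.
\begin{enumerate}
\item[(a)] $E[(1+|u|)^{1+a_*}h(\beta)(1+\psi_i^2)|e_i|]\le CE_0h$ for all $h\ge0$.
\item[(b)] $E_0[L(1+|\beta|)^2(1+\eps\ell_+)^{-2}\mid\tau]\le C/(\eps\sigma_*)$ for $0<\eps\le1$.
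\item[(c)] If $E_0f_0(\beta)^2<\infty$, then $f_0-E_0f_0\in\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the prior, given $(\beta,\tau)$, the variable $\psi_i$ is normal with standard deviation at least $c\max_j\sigma_j$. So for $G\ge0$,
\begin{equation}\label{anti}
E_0\{G(\psi_i)\mid\beta,\tau\}\le C\Big(\sup G+\int G\Big)\Big/\sigma_* .
\end{equation}
Since $e_i=y_iF(-\psi_i)-(n_i-y_i)F(\psi_i)$, we have $L|e_i|\le n_iF(\psi_i)F(-\psi_i)\le n_ie^{-|\psi_i|}$. By \eqref{sig} and Jensen's inequality, the left side of (a) is therefore at most $CE_0[\sigma_*^{1+a_*}h(\beta)(1+\psi_i^2)e^{-|\psi_i|}]$. Now apply \eqref{anti}.

For (b), combine $1+\eps|\psi_1|/2\le(1+\eps\ell_+)(1+|\ell-\hat\ell|)$ with \eqref{ellhat} and \eqref{anti}.

For (c), first let $f_0$ be a polynomial. Write $f_0-E_0f_0=\sum_{k\ge1}h_k$ for its Hermite expansion under $\pi_0$, with $h_k$ of degree $k$. The field $v=Q^{-1}\nabla\sum_kh_k/k$ satisfies
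\[
-\operatorname{div}(\pi_0v)/\pi_0=f_0-E_0f_0,\qquad E_0|v|^2\le CE_0f_0^2.
\]
Therefore $f_0-E_0f_0=\cD(v,0)+v^TX^Te$. Apply Lemma~\ref{flow} to the first term, and Lemma~\ref{hardy} with (a) to the second. As $\Pi\le P_0/c_0$ and $e$ is bounded, we obtain
\[
|\ip{f_0-E_0f_0}\varphi|\le C(E_0f_0^2)^{1/2}\|\varphi\|_H.
\]
The general case follows because polynomials are dense in $L^2(\pi_0)$.
\end{proof}

For the rest of this subsection, assume $\alpha\le1$. Define
\[
\sigma_0=1\vee\max_{J\ne\emptyset:\,d_J=0}\ \min_{j\in J}\sigma_j,\qquad O_J(x)=\{\sigma_j>x\text{ for all }j\in J\}.
\]
For $\log\sigma_0<x<\log\sigma_*$ we have $d_{J(x)}\ge1$. So Lemma~\ref{marg} gives
\begin{equation}\label{s0}
E_0(L\mid\tau)\le C\sigma_0/\sigma_* .
\end{equation}
By prior independence, $x^{2a_J}P_0\{O_J(x)\}$ has a finite positive limit as $x\to\infty$. Distinct critical sets are not nested, so their union has total shape greater than $\alpha/2$. Consequently,
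\begin{equation}\label{union}
E_0\Big|1\{\sigma_0>x\}-\sum_{J\text{ critical}}1_{O_J(x)}\Big|=o(x^{-\alpha}).
\end{equation}

\begin{lemma}\label{tail}
We have $0<B<\infty$ and $\Pi(\ell>x)\sim Bx^{-\alpha}$.
\end{lemma}

\begin{proof}
Lemma~\ref{marg} gives $\Pi(\ell>x\mid\tau)\le C(\sigma_*/x)^{1+a_*}$. Prior independence gives $E_0(\sigma_*^{a_*};\sigma_0\ge t)\le Ct^{a_*-\alpha}$ for $t\ge1$. Using \eqref{s0} and summing over dyadic ranges of $\sigma_0$,
\begin{equation}\label{small}
\Pi(\ell>x,\sigma_0\le\delta x)\le Cx^{-1-a_*}E_0(\sigma_0\sigma_*^{a_*};\sigma_0\le\delta x)\le C\delta^{1+a_*-\alpha}x^{-\alpha}.
\end{equation}

Now condition the prior on $O_J(\delta x)$ for a critical $J$. The variables $\sigma_j/x$, $j\in J$, converge in law to independent Pareto variables, while $\beta$ and the other blocks keep their prior laws. So $u/x$ converges in law to a vector $u^\infty$ that vanishes outside $J$ and has a density on $\R^{q_J}$. By \eqref{Z}, $(L,\ell/x)$ converges in law to $(1\{u^\infty\in C_J\},\kappa^TZu^\infty)$.

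With \eqref{union}, this shows that $x^\alpha\Pi(\ell>x,\sigma_0>\delta x)$ converges to a number $B_\delta\in(0,\infty)$. This number is given by the formula for $B$, with $c_j|u_j|^{-2a_j-q_j}$ replaced by
\[
\frac{b_j^{a_j}}{\Gamma(a_j)}\int_0^{\delta^{-2}}t^{a_j-1}\Big(\frac t{2\pi}\Big)^{q_j/2}e^{-t|u_j|^2/2}\,dt .
\]
Thus $B_\delta\uparrow B$ as $\delta\downarrow0$. By \eqref{small} with $\delta=1$, the $B_\delta$ are bounded. Letting $\delta\downarrow0$ in \eqref{small} completes the proof.
\end{proof}

The main step is an exact asymptotic formula for the resolvent
\begin{equation}\label{var}
R(\eps)=\ip1{(H+\eps)^{-1}1}=\sup_\varphi\big\{2E\varphi-\eps E\varphi^2-\|\varphi\|_H^2\big\}.
\end{equation}
As in the Dirichlet and Thomson principles, a test function bounds it from below and a vector field bounds it from above.

\begin{lemma}\label{res}
As $\eps\downarrow0$,
\[
R(\eps)\sim R_0(\eps):=\begin{cases}B\,\eps^{\alpha-1}\,\Gamma(1-\alpha)/\Gamma(1+\alpha),&\alpha<1,\\ B\log(1/\eps),&\alpha=1.\end{cases}
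\]
\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Let $\gamma\sim\text{Gamma}(1+\alpha,1)$ and $G(x)=1-Ee^{-x/\gamma}$ for $x\ge0$. Integrating the $t$-derivative of $t^\alpha e^{-t-x/t}$ over $(0,\infty)$ shows that
\begin{equation}\label{ode}
1-G=\alpha G'-xG'' .
\end{equation}
The function $G'$ decreases from $G'(0)=1/\alpha$. Both $G'$ and $xG''$ are bounded and decay faster than any power, and $xG''\to0$ as $x\downarrow0$. Put $g(x)=G(\eps x_+)/\eps$ and
\[
I_1=Eg(\ell),\qquad I_2=\eps Eg(\ell)^2,\qquad I_3=E[\ell_+g'(\ell)^2].
\]
These equal $\int_0^\infty h'(\eps x)\Pi(\ell>x)\,dx$ for $h=G$, $G^2$ and $xG'^2$, respectively.

If $\alpha<1$, Lemma~\ref{tail} and dominated convergence show that this integral is asymptotic to $B\eps^{\alpha-1}\int_0^\infty\alpha h(x)x^{-\alpha-1}dx$. For $h=G$ the last integral is $\Gamma(1-\alpha)E\gamma^{-\alpha}=\Gamma(1-\alpha)/\Gamma(1+\alpha)$. For $h=G^2+xG'^2$ it has the same value, since integration by parts and \eqref{ode} give $\int G'^2x^{-\alpha}=\int G(1-G)x^{-\alpha-1}$.

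If $\alpha=1$, the integral is $\{Bh'(0+)+o(1)\}\log(1/\eps)$, and the three values of $h'(0+)$ are $1,0,1$. In both cases,
\begin{equation}\label{III}
I_1\sim I_2+I_3\sim R_0(\eps)\to\infty .
\end{equation}

\emph{Step 2: the lower bound.} Given $(\omega,\tau)$, we have $\ell=S+\sqrt S\zeta$, where $S=\mu^T\Sigma^{-1}\mu$ and $\zeta\sim N(0,1)$. Hence $\sqrt S\le\sqrt{\ell_+}+|\zeta|$. For each $\delta>0$, the Gaussian Poincar\'e inequality gives
\[
\cE\{g(\ell)\}\le E[Sg'(\ell)^2]\le(1+\delta)I_3+C_\delta .
\]
Also $\ip s{g(\ell)}\le C$, because $g(x)\le x_+/\alpha$. Taking $\varphi=g(\ell)$ in \eqref{var} gives $R\ge2I_1-I_2-(1+\delta)I_3-C_\delta$. By \eqref{III}, $\liminf R/R_0\ge1$.

\emph{Step 3: a vector field.} Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$. For $\rho\ge1$, let $v^\rho$ have $\beta$ block zero and $j$th block $\chi(|u_j|/\rho)u_j$. This field dilates only the large blocks, and $|\eta-v^\rho|\le C_\rho(1+|\beta|)$. Define
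\begin{equation}\label{theta}
\theta_j=b_jE(\tau_j\mid\eta)=\frac{b_j(2a_j+q_j)}{2b_j+|u_j|^2}.
\end{equation}
From \eqref{post},
\[
\cD v^\rho=\sum_j\Delta_j-e^TMv^\rho,\qquad
\Delta_j=2(a_j-\theta_j)\chi\Big(\frac{|u_j|}\rho\Big)-\frac{|u_j|}\rho\chi'\Big(\frac{|u_j|}\rho\Big).
\]
Each $\Delta_j$ is bounded uniformly in $\rho$, vanishes for $|u_j|\le\rho$, and tends to $2a_j$ as $|u_j|\to\infty$. Put $\Delta=\sum_j\Delta_j-\alpha$.

Let $g_1(x)=G'(\eps\max(x,1))$ and $v=g_1(\ell)v^\rho$. Uniformly in $\eps\le1$, we have $g_1(x)\le C/(1+\eps x_+)$ and $|g_1'(x)|\le C/(1+x_+)$. Also
\[
\cD v=g_1(\ell)\cD v^\rho-g_1'(\ell)\mu^Tv^\rho.
\]
For $\ell>1$, equation \eqref{ode} reads $1-\eps g(\ell)=\alpha g_1(\ell)-\ell g_1'(\ell)$. Therefore $\mathcal R=1-\eps g(\ell)-\cD v$ satisfies
\begin{equation}\label{rem}
|\mathcal R|\le\frac{C|\Delta|}{1+\eps\ell_+}+C_\rho\Big\{\sum_i|e_i|(1+|\psi_i|+|\beta|)+\frac{1+|\beta|}{1+\ell_+}\Big\}.
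\end{equation}
This also holds for $\ell<1$, where $g_1'=0$ and the last fraction is at least $1/2$. By Lemma~\ref{bdry}(a), Lemma~\ref{bdry}(b) with $\eps=1$, and \eqref{sig}, the expression in braces has finite $\|\cdot\|_*$ norm. In particular $E(\cD v)^2\le C_\rho$.

By \eqref{pg} and the boundedness of $|u_j|^4\Var(\tau_j\mid\eta)$, we have $\cI(v^\rho)\le\hat\ell+C_\rho(1+|\beta|)^2$. So \eqref{ellhat} gives $E\cI(v)\le I_3+C_\rho$. Apply Lemmas~\ref{flow} and~\ref{hardy} to the decomposition $1=\eps g(\ell)+\cD v+\mathcal R$. This gives
\[
E\varphi\le\eps\ip{g(\ell)}\varphi+\big(\sqrt{I_3}+C_\rho+C\|\mathcal R\|_*\big)\|\varphi\|_H .
\]
Completing two squares in \eqref{var} yields
\begin{equation}\label{upper}
R(\eps)\le I_2+\big(\sqrt{I_3}+C_\rho+C\|\mathcal R\|_*\big)^2 .
\end{equation}

\emph{Step 4: the remainder.} It remains to bound the first term of \eqref{rem}. By \eqref{sig}, \eqref{s0}, Lemma~\ref{bdry}(b) and $L\le1$,
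\begin{align*}
\Big\|\frac\Delta{1+\eps\ell_+}\Big\|_*^2&\le CE_0\min\big\{\sigma_0,\ 1/\eps,\ \sigma_*E_0(\Delta^2\mid\tau)\big\}\\
&=C\int_0^{1/\eps}P_0\big\{\sigma_0>x,\ \sigma_*E_0(\Delta^2\mid\tau)>x\big\}\,dx ,
\end{align*}
with $C$ independent of $\rho$. Condition on $O_J(x)$ for a critical $J$, and let $x\to\infty$. Then $\sigma_*/x$ is tight. Since $2a_J=\alpha$, we also have
\[
E_0\{\Delta^2\mid O_J(x)\}\to E_0\Big(\sum_{j\notin J}\Delta_j\Big)^2,
\]
and this limit tends to zero as $\rho\to\infty$. By Markov's inequality and \eqref{union}, the integrand above is therefore at most $\{\delta_\rho+o(1)\}x^{-\alpha}$, where $\delta_\rho\to0$ as $\rho\to\infty$. As $\int_1^{1/\eps}x^{-\alpha}dx\asymp R_0(\eps)$, we obtain $\limsup_{\eps\downarrow0}\|\mathcal R\|_*^2/R_0\le C\delta_\rho$. Letting $\eps\downarrow0$ and then $\rho\to\infty$ in \eqref{upper} gives $\limsup R/R_0\le1$.
\end{proof}

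\begin{proof}[Proof of Theorem~\ref{t2}]
Split the chain using \eqref{minor}, as in \citet{Num}. From $\eta$ it regenerates with probability $s(\eta)Es$, and the next state then has density $s\pi/Es$. The tour lengths are independent copies of a variable $T$ with $P(T=k)=\ip s{(I-H)^{k-1}s}$. Put $\bar T=(Es)^{-2}$ and $\eps=e^\lambda-1$. Since $H1=(Es)s$,
\[
Ee^{-\lambda T}=\ip s{(H+\eps)^{-1}s}=\bar T\ip{H1}{(H+\eps)^{-1}H1}=1-\bar T\eps+\bar T\eps^2R(\eps).
\]
By Lemma~\ref{res}, $\log Ee^{-\lambda(T-\bar T)}\sim\bar T\lambda^2R_0(\lambda)$ as $\lambda\downarrow0$.

Let $t_m=m^{1/(1+\alpha)}$ if $\alpha<1$, and $t_m=\sqrt{m\log m}$ if $\alpha=1$. For $n\sim m/\bar T$, the Laplace transform of $t_m^{-1}\sum_{i\le n}(T_i-\bar T)$ converges on $(0,\infty)$ to that of $\xi$. Convergence of moment generating functions on an interval, to that of a probability law, implies weak convergence \citep{MRS}.

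Let $\nu_m$ count the regenerations from $\eta^{(1)},\dots,\eta^{(m)}$. Then $\nu_m\ge n$ exactly when the $n$th regeneration occurs by time $m$. Taking $n=\lceil(m-xt_m)/\bar T\rceil$ for each real $x$ gives
\[
(m-\bar T\nu_m)/t_m\Rightarrow\xi .
\]
The difference $\nu_m-(Es)\sum_{i\le m}s(\eta^{(i)})$ is a martingale with bounded increments. By Lemmas~\ref{hardy} and~\ref{bdry}(c), the mean zero function $f-f_\infty-(Ef-f_\infty)s/Es$ lies in $\cG$. So Lemma~\ref{mart} gives
\[
m(\bar f_m-Ef)=(f_\infty-Ef)(m-\bar T\nu_m)+O_p(\sqrt m).
\]
Since $\sqrt m=o(t_m)$, this proves (a) and (b).

For (c), note that $h=f-Ef$ is the sum of an element of $\cG$ and a constant. Hence, for small $\eps$,
\[
\ip h\varphi^2\le CR(\eps)\{\|\varphi\|_H^2+\eps E\varphi^2\}.
\]
Replacing $\varphi$ by $\varphi-\ip s\varphi/Es$ leaves the left side unchanged and multiplies $E\varphi^2$ by at most a constant. So $\|\varphi\|_H^2$ can be replaced by $\cE(\varphi)$, which means that $\ip h{(\eps+I-K)^{-1}h}\le CR(\eps)$. For $x\in[0,1]$,
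\[
\sum_{|i|<l}(1-|i|/l)x^{|i|}\le\min\{l,2/(1-x)\}\le3/(l^{-1}+1-x).
\]
The spectral theorem now gives $E\hat\varsigma_m^2(f)\le2lE\bar h_l^2\le CR(1/l)\le Cl^{1-\alpha}$. The interval therefore has length $o_p(m^{-\alpha/(1+\alpha)})$. Since $\xi$ has no atom at zero, (c) follows from (a).
\end{proof}

\begin{remark}
The fitted probability $F(\psi_i)=y_i/n_i-e_i/n_i$ is covered by Theorem~\ref{t2}, by Lemma~\ref{bdry}(a). Its value $f_\infty=y_i/n_i\in\{0,1\}$ always differs from its posterior mean. Thus, under \eqref{Z}, the $\sqrt m$ CLT holds for all bounded functions if and only if $\alpha>1$. For a regression coefficient, $f_\infty$ is the prior mean. By the Cram\'er--Wold device, the limiting error of the whole vector $\beta$ is $\xi$ times the difference between its prior and posterior means.
\end{remark}

\begin{remark}
If the responses are binary, $r=1$ and $Z$ has rank $N$, then $\alpha=2a_1$ for every $y$. For the diffuse choice $a_1=0.001$, the rate in Theorem~\ref{t2} is about $m^{-0.002}$.
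\end{remark}

\subsection{A central limit theorem for every value of $\alpha$}

The stable term comes from the time spent in long excursions. We now use the known shape of the prior tail to represent the posterior by signed weights that are small far out in the separating cones. The construction rests on integration by parts, as do the zero variance control variates of \citet{AC} and \citet{MSI}.

For nonempty $J$, put $U_J=\sum_ie_i\sum_{j\in J}z_{ij}^Tu_j$. Let $P_J\ge1$ be independent Pareto variables, independent of $\eta$, with $P(P_J>t)=t^{-2a_J}$. Let $\Lambda_J^t\eta$ be $\eta$ with the blocks in $J$ multiplied by $t$, and write $f^J=f\circ\Lambda_J^{P_J}$. With $\theta_j$ as in \eqref{theta}, define recursively
\[
W_\emptyset f=f,\qquad W_Jf=\frac1{a_J}\Big\{\frac{U_J}2f^J+\sum_{j\in J}\theta_j\,W_{J\setminus\{j\}}(f^J)\Big\}.
\]
Put $W=W_{\{1,\dots,r\}}$ and $w=W1$. Drawing fresh Pareto variables at each iteration, set
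\[
\tilde f_m=\frac{\sum_{i=1}^mWf(\eta^{(i)})}{\sum_{i=1}^mw(\eta^{(i)})}.
\]
If $f$ depends only on $\beta$, then $Wf=wf$, so $\tilde f_m$ is a weighted average of the original draws. If $r=1$, then
\[
w=(e^TZu/2+\theta_1)/a_1,\qquad Wf(\eta)=w(\eta)f(\beta,P_{\{1\}}u).
\]

\begin{theorem}\label{t3}
Assume \eqref{Z}, and let $f$ be measurable with
\begin{equation}\label{growth}
|f(\eta)|\le C\{1+|\beta|+\log(1+|u|)\}^C .
\end{equation}
For every $y$ and all $a_j,b_j>0$, there is $\varsigma^2<\infty$ such that
\[
\sqrt m(\tilde f_m-Ef)\Rightarrow N(0,\varsigma^2),\qquad
\hat\varsigma_m^2(Wf-\tilde f_mw)/\bar w_m^2\to\varsigma^2\ \text{ in probability}.
\]
If $\varsigma>0$, the resulting normal confidence interval has asymptotically exact coverage.
\end{theorem}

\begin{proof}
Let $\Theta_J=\prod_{j\notin J}\theta_j$. Unrolling the recursion writes $Wf$ as a finite linear combination of values of $f$ at dilated points, multiplied either by $\Theta_\emptyset$ or by some $\Theta_JU_J$. Both $\theta_j$ and $\theta_j|u_j|$ are bounded, and $\sum_{j\in J}z_{ij}^Tu_j=\psi_i-x_i^T\beta-\sum_{j\notin J}z_{ij}^Tu_j$. Hence
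\[
\Theta_\emptyset\le\frac C{1+|u|^2},\qquad|\Theta_JU_J|\le C\sum_i|e_i|(1+|\psi_i|+|\beta|).
\]
Each $\log P_J$ has moments of all orders. So \eqref{growth} and Lemma~\ref{bdry}(a) give
\begin{equation}\label{Wnorm}
E[(1+|u|)(Wf)^2]<\infty .
\end{equation}

Next we show that $E(Wf)=Ef$. Put $V_J=(U_J/2+\sum_{j\in J}\theta_j)/a_J$. By \eqref{post},
\[
2a_J+q_J+\sum_{j\in J}u_j^T\nabla_{u_j}\log\pi=2a_JV_J.
\]
Therefore
\[
-\frac d{dt}\big\{t^{-2a_J-q_J}\pi(\Lambda_J^{1/t}\eta)\big\}=2a_Jt^{-2a_J-1}\,t^{-q_J}(V_J\pi)(\Lambda_J^{1/t}\eta).
\]
Integrate over $t\in[1,\infty)$. Since $\pi$ is bounded, the left side integrates to $\pi(\eta)$. Multiplying by $f(\eta)$, integrating over $\eta$ and changing variables, we get
\begin{equation}\label{ident}
Ef=E(V_Jf^J).
\end{equation}
Fubini's theorem is justified here by $|U_J|\le C|u|\sum_i|e_i|$ and Lemma~\ref{bdry}(a).

We claim that $E(\Theta_JW_Jf)=E(\Theta_Jf)$ for all $f$ satisfying \eqref{growth}. This is trivial for $J=\emptyset$. For other $J$, note that $\Theta_J\theta_j=\Theta_{J\setminus\{j\}}$ when $j\in J$. Condition on $P_J$ and apply the claim for $J\setminus\{j\}$ to $f^J$. This gives $E(\Theta_JW_Jf)=E(\Theta_JV_Jf^J)$. As $\Theta_J$ is unchanged by $\Lambda_J^t$, identity \eqref{ident} applied to $\Theta_Jf$ completes the induction. Taking $J=\{1,\dots,r\}$ gives $E(Wf)=Ef$, and in particular $Ew=1$.

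Put $g=Wf-(Ef)w$ and $h=E(g\mid\eta)$. Then $Eh=0$, and $h\in\cG$ by \eqref{Wnorm} and Lemma~\ref{hardy}. The values of $g-h$ along the run are square integrable martingale differences for the filtration that includes the Pareto variables. Adding them to the martingale of Lemma~\ref{mart} shows that $g$ satisfies a CLT with some variance $\varsigma^2$, and that $\hat\varsigma_m^2(g)\to\varsigma^2$. Since $\tilde f_m-Ef=\bar g_m/\bar w_m$ and $\bar w_m\to1$, the first assertion follows.

Finally, $\hat\varsigma_m$ is a seminorm, and $\hat\varsigma_m^2(w)\le2l\,m^{-1}\sum_{i\le m}w(\eta^{(i)})^2=O_p(l)$. Hence
\[
|\hat\varsigma_m(Wf-\tilde f_mw)-\hat\varsigma_m(g)|\le|\tilde f_m-Ef|\,\hat\varsigma_m(w)=O_p(\sqrt{l/m})=o_p(1).\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{growth} covers all posterior probabilities, all predictive probabilities and all moments of $\beta$. Through conditional expectations given $\eta$, it also covers bounded functions of $\tau$ and moments of $\log\tau_j$. The user need not compute $\alpha$ or test for separation.
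\end{remark}

\section{Discussion}\label{sec4}

The CLT of \citet{WRa} holds for every $\tau_0>0$. Under \eqref{Z}, it extends to $\tau_0=0$ for all bounded functions exactly when $\alpha>1$. With diffuse priors, it fails throughout the high dimensional binary setting in which $Z$ has rank $N$. Theorem~\ref{t3} shows that valid standard errors can nevertheless be obtained without changing either the prior or the sampler.

Our results concern a fixed data set as $m\to\infty$. We have not tracked how the asymptotic variances depend on $N$, $p$ and $q$, and we have not assessed the finite-run efficiency of the signed weights. For $\alpha\le1$, the limit law of the ordinary average remains open for functions that depend on the direction of $u$ at infinity, such as predictions at new design points, although Theorem~\ref{t3} applies to them. Designs that violate \eqref{Z} and have $\alpha\le1$, and flat priors on $\beta$, are also left open.

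\begin{thebibliography}{99}\small
\bibitem[Assaraf and Caffarel(1999)]{AC} Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. \emph{Phys. Rev. Lett.} 83, 4682--4685.
\bibitem[Bakry et~al.(2008)]{BBCG} Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case. \emph{Electron. Commun. Probab.} 13, 60--66.
\bibitem[Brown and Khare(2026)]{BK} Brown, A. and Khare, K. (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.
\bibitem[Choi and Hobert(2013)]{CH} Choi, H. M. and Hobert, J. P. (2013). The Polya-Gamma Gibbs sampler for Bayesian logistic regression is uniformly ergodic. \emph{Electron. J. Stat.} 7, 2054--2064.
\bibitem[Flegal and Jones(2010)]{FJ} Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.} 38, 1034--1070.
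\bibitem[Ghosh et~al.(2018)]{GLM} Ghosh, J., Li, Y. and Mitra, R. (2018). On the use of Cauchy prior distributions for Bayesian logistic regression. \emph{Bayesian Anal.} 13, 359--383.
\bibitem[Grazzi et~al.(2026)]{GLRY} Grazzi, S., Liu, S., Roberts, G. O. and Yang, J. (2026). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.
\bibitem[Hobert(2011)]{Hob} Hobert, J. P. (2011). The data augmentation algorithm: theory and methodology. In \emph{Handbook of Markov Chain Monte Carlo}. CRC Press.
\bibitem[Hoffman(1952)]{Hof} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.
\bibitem[Jara et~al.(2009)]{JKO} Jara, M., Komorowski, T. and Olla, S. (2009). Limit theorems for additive functionals of a Markov chain. \emph{Ann. Appl. Probab.} 19, 2270--2300.
\bibitem[Jarner and Roberts(2007)]{JR} Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. \emph{Scand. J. Stat.} 34, 781--815.
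\bibitem[Kipnis and Varadhan(1986)]{KV} Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.
\bibitem[Lee and Zhang(2024)]{LZ} Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\bibitem[Liu et~al.(1994)]{LWK} Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 27--40.
\bibitem[Lov\'asz and Simonovits(1993)]{LS} Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
\bibitem[Mira et~al.(2013)]{MSI} Mira, A., Solgi, R. and Imparato, D. (2013). Zero variance Markov chain Monte Carlo for Bayesian estimators. \emph{Stat. Comput.} 23, 653--662.
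\bibitem[Mukherjea et~al.(2006)]{MRS} Mukherjea, A., Rao, M. and Suen, S. (2006). A note on moment generating functions. \emph{Statist. Probab. Lett.} 76, 1185--1189.
\bibitem[Natarajan and McCulloch(1995)]{NM} Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. \emph{Biometrika} 82, 639--643.
\bibitem[Nummelin(1978)]{Num} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.
\bibitem[Polson et~al.(2013)]{PSW} Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya-Gamma latent variables. \emph{J. Amer. Statist. Assoc.} 108, 1339--1349.
\bibitem[Preprint(2026)]{Tail} Posterior tail indices and the existence of posterior moments in binary regression under separation (2026). arXiv:2612.22195.
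\bibitem[Qin et~al.(2025)]{QJW} Qin, Q., Ju, N. and Wang, G. (2025). Spectral gap bounds for reversible hybrid Gibbs chains. \emph{Ann. Statist.} 53.
\bibitem[Rao and Roy(2021)]{RR} Rao, Y. and Roy, V. (2021). Block Gibbs samplers for logistic mixed models: convergence properties and a comparison with full Gibbs samplers. \emph{Electron. J. Stat.} 15, 5598--5625.
\bibitem[Wang and Roy(2018a)]{WRa} Wang, X. and Roy, V. (2018a). Analysis of the P\'olya-Gamma block Gibbs sampler for Bayesian logistic linear mixed models. \emph{Statist. Probab. Lett.} 137, 251--256.
\bibitem[Wang and Roy(2018b)]{WRb} Wang, X. and Roy, V. (2018b). Geometric ergodicity of P\'olya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. \emph{Electron. J. Stat.} 12, 3295--3311.
\end{thebibliography}

\end{document}
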